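\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\W}{\mathbf W}
\newcommand{\Rex}{R_{\mathrm{ex}}}

\begin{document}
\title{The Exact Communication Rate of a\\ Perfectly Private Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck under perfect privacy requires a representation $U$ of a source $X$ to be independent of a sensitive variable $S$, and assigns it the rate $I(X;U)$. We ask how much communication is needed to deliver this representation exactly when everything the receiver sees, including shared randomness, must also be independent of $S$. We give a single-letter formula for the optimal rate. It holds for every finite source and every perfectly private mechanism that has an output reachable from all inputs. The formula is a R\'enyi-type expression involving signed functions of the sensitive variable, and linear programs evaluate it to any accuracy. The rate can exceed $I(X;U)$ by an arbitrarily large factor, so the strong functional representation lemma has no perfectly private counterpart. It returns to $I(X;U)$ if either logarithmic leakage or a vanishing simulation error is allowed. We also show that basic solutions of the linear program for the inactive-rate regime cannot be compressed at all.
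\end{abstract}

\section{Introduction}
The information bottleneck~\cite{tishby} compresses a source $X$ into a representation $U$ that remains informative about a target $Y$. It measures the size of $U$ by $I(X;U)$. One justification comes from channel simulation: a sender who observes $X^n$ and shares randomness with a receiver can deliver a sample $U^n$ of the mechanism, with exactly the right law, using $nI(X;U)+o(n)$ nats on average~\cite{bsst,harsha,sfrl}.

When $X$ is correlated with a sensitive variable $S$, one may require in addition that $U$ be independent of $S$. This is perfect privacy~\cite{calmon,rassouli}. Sreekumar and G\"und\"uz~\cite{sreekumar} combined it with the constraint $I(X;U)\le R$. Zhong, Assaad and Sreekumar~\cite{zhong} recently developed a solver for the regime in which that constraint is active, motivated by settings where the available rate is limited.

The two constraints interact in a way that the optimization problem does not show. The receiver of a compressed representation holds the message and the shared randomness, and together these can reveal information about $S^n$ even though $U^n$ reveals none. Sending $U^n$ itself is private but costs $H(U)$ per letter. We therefore ask: \emph{at what rate can a perfectly private representation be delivered without losing its perfect privacy?} Under a mild support condition, the answer is
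\begin{equation}
\Theta\triangleq\sup_{0<\alpha<1}\;-\frac1\alpha\sum_u p_U(u)\log\min_f\sum_x|f(x)|\,p_X(x)^{\alpha}\,p_{X|U}(x|u)^{1-\alpha}.
\label{eq:intro}
\end{equation}
The minimum is over the functions $f(x)=\E[h(S)\mid X=x]$ with $h$ real-valued and $\E[h(S)]=1$.

\subsection{Related work}
Calmon, Makhdoumi and M\'edard~\cite{calmon} determined when nontrivial perfectly private mechanisms exist. Rassouli and G\"und\"uz~\cite{rassouli} reduced their optimization to a linear program, and the rate constraint was studied in~\cite{sreekumar,zhong}. These works select a mechanism and impose privacy on its output. Our concern is the transmission of that output. Compression with zero leakage has been studied through functional representations in~\cite{shkel,zamani}, where the task is to encode data rather than to simulate a prescribed channel.

Without privacy, exact simulation at rate $I(X;U)$ is due to Bennett \emph{et al.}~\cite{bsst}. One-shot versions were given by Harsha \emph{et al.}~\cite{harsha} and by Li and El Gamal~\cite{sfrl}, whose strong functional representation lemma (SFRL) has recently been sharpened in~\cite{li26}. A representation whose shared randomness reveals nothing about $X$ beyond $U$ would preserve privacy automatically, but such representations exist only for a subclass of the singular channels~\cite{coban}. Yu and Tan~\cite{yutan} found a gap between exact and approximate simulation when shared randomness is limited. The gap found here persists when it is unlimited.

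The closest earlier work concerns differential privacy. Protecting the input from a receiver who knows the shared randomness is called decoder privacy in~\cite{shahmiri}. The Poisson private representation of Liu, Chen, \"Ozg\"ur and Li~\cite{ppr} simulates any differentially private mechanism exactly, with a length close to $I(X;U)$, at the price of a larger privacy parameter. The excess information in transcripts of compressed randomized response is examined in~\cite{collector}. The guarantee of~\cite{ppr} does not give independence from a hidden variable, which is a system of linear equalities with no parameter to relax. We know of no earlier determination of the simulation rate under this constraint.

Our proofs use several established ideas. Random codebooks are analyzed by soft covering~\cite{cuff}. Exactness is reached by adding a rarely used expensive branch, as in~\cite{kumar,yutan}. Evaluating a function of a sum with one summand removed is a standard device of Stein's method~\cite{stein}. The new steps are a truncation of the likelihood ratio and a correction of the covering error that both preserve independence exactly.

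\subsection{Contributions}
\begin{itemize}
\item We prove that every exact private code of length $n$ uses at least $n\Theta$ nats. We attain the rate $\Theta$ whenever one output is reachable from all inputs. This condition holds under the uniform positivity assumed in~\cite{zhong}.
\item We give a closed form when $S$ is a function of $X$. We also identify the sources for which private delivery is always free. For every other source, almost every private mechanism costs more than $I(X;U)$.
\item We show that the support condition cannot be dropped: basic solutions of the perfect-privacy linear program cost the full entropy $H(U)$.
\item We show that relaxing either exactness or privacy restores the rate $I(X;U)$. In particular, the utility of the rate-constrained problem is achievable by fixed-length messages with exactly zero leakage.
\end{itemize}

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix notation and state the coding problem. Section~\ref{sec:approach} describes the code, and Section~\ref{sec:rate} determines the optimal rate. The two relaxations are treated in Section~\ref{sec:inexact}. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

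\section{Preliminaries}
\label{sec:prelim}
\subsection{Notations}
The source and output alphabets are finite, and symbols of probability zero are deleted. Logarithms are natural unless bits are specified. Distributions are column vectors. Products, absolute values and inequalities of vectors are taken entrywise.

We write $p=p_X$, $q_u=p_{X|U}(\cdot|u)$, and $\W=\mathbf P_{S|X}$, a column-stochastic matrix. The information density is $\imath_u(x)=\log(q_u(x)/p(x))$ where $q_u(x)>0$, and we set $\imath_u(x)=0$ elsewhere. Let $b=\max_{u,x}|\imath_u(x)|$. For sequences $\bu\in\mathcal U^n$ and $\bx\in\mathcal X^n$, put
\[
p^n=p^{\otimes n},\qquad q_{\bu}=q_{u_1}\otimes\dots\otimes q_{u_n},\qquad J(\bu,\bx)=p_U^n(\bu)\,q_{\bu}(\bx).
\]

\subsection{Definitions}
\begin{definition}[Private vector]
A vector $v\in\mathbb R^{\mathcal X^n}$, possibly signed, is private if $\W^{\otimes n}v=(\mathbf 1^\top v)\,p_S^n$.
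\end{definition}

\begin{definition}[Null in one coordinate]
Let $\mathcal K=\ker\W$. We denote by $\mathcal K_i$ the space of vectors $v\in\mathbb R^{\mathcal X^n}$ such that $x_i\mapsto v(\bx)$ belongs to $\mathcal K$ for every choice of the other coordinates.
\end{definition}

\begin{remark}
\label{rem:null}
Every vector in $\mathcal K_i$ has total mass zero and is annihilated by $\W^{\otimes n}$. The space $\mathcal K_i$ is preserved by multiplication by a function that does not depend on $x_i$, and by a linear map acting on another coordinate.
\end{remark}

We use two published results. The SFRL~\cite{sfrl} states that for finite $(X,U)$ there is a $Z$ independent of $X$ such that $U$ is a function of $(X,Z)$ and, in bits,
\begin{equation}
I(X;Z|U)\le\log_2\bigl(I(X;U)+1\bigr)+4.
\label{eq:sfrl}
\end{equation}
Bernstein's inequality states that if $\xi_1,\dots,\xi_N$ are i.i.d.\ with $|\xi_j|\le a$ and $\E\xi_j^2\le v$, then
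\begin{equation}
\Pr\Bigl\{\Bigl|\frac1N\sum_j\xi_j-\E\xi_1\Bigr|>t\Bigr\}\le2\exp\Bigl(-\frac{Nt^2}{2v+4at/3}\Bigr).
\label{eq:bernstein}
\end{equation}

\section{Problem Formulation}
\label{sec:problem}
For the Markov chain $(Y,S)\to X\to U$, the problem studied in~\cite{sreekumar,zhong} and its Lagrangian form are
\begin{align}
&\max\{I(U;Y):\ I(X;U)\le R,\ I(S;U)=0\},\tag{P1}\label{P1}\\
&\min\{I(X;U)-\beta I(U;Y):\ I(S;U)=0\}.\tag{P2}\label{P2}
\end{align}
Fix any mechanism with $I(S;U)=0$, optimal or not. Equivalently, $q_u\in p+\mathcal K$ for every $u$. Let $(S^n,X^n,Y^n)$ consist of $n$ independent copies of the source.

\begin{definition}[Exact private code]
An exact private code of length $n$ is a pair $(Z,U^n)$ with $(Y^n,S^n)\to X^n\to(Z,U^n)$ such that
\begin{enumerate}
\item[(i)] the shared randomness $Z$ is independent of $X^n$;
\item[(ii)] the pair $(Z,U^n)$ is independent of $S^n$;
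\item[(iii)] the pair $(U^n,X^n)$ has law $J$.
\end{enumerate}
Let $H_n$ be the infimum of $H(U^n|Z)$ over these codes. Concatenation shows that $H_n$ is subadditive, so $\Rex\triangleq\lim_nH_n/n$ exists.
\end{definition}

The quantity $\Rex$ is the least average communication rate. Indeed, the sender can draw $U^n$ given $(X^n,Z)$ and encode it with a Huffman code chosen according to $Z$. Conversely, suppose that the receiver computes $U^n$ from $Z$ and a message $M$, where $(M,Z)$ is independent of $S^n$. Then (ii) holds and $H(M|Z)\ge H(U^n|Z)$.

Write $J_z$ for the law of $(U^n,X^n)$ given $Z=z$, and $\pi_z$ for its first marginal. A code is the same as a random nonnegative array $J_Z$ satisfying
\begin{equation}
\sum_{\bu}J_z(\bu,\cdot)=p^n,\qquad J_z(\bu,\cdot)\text{ is private for every }\bu,\qquad\E J_Z=J.
\label{eq:array}
\end{equation}
Its cost is $\E H(\pi_Z)$.

To work with~\eqref{eq:intro}, let $\mathcal F=\{f\in\operatorname{Im}\W^\top:\langle f,p\rangle=1\}$ and define
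\begin{equation}
\ell_u(\alpha)\triangleq-\log\min_{f\in\mathcal F}\sum_x|f(x)|\,q_u(x)\,e^{-\alpha\imath_u(x)},\qquad0\le\alpha\le1.
\label{eq:ell}
\end{equation}
The minimization is a linear program. Since $\mathbf 1\in\mathcal F$ and $\langle f,q_u\rangle=1$ for all $f\in\mathcal F$, we have $\ell_u(0)=0$. The bound $|\imath_u|\le b$ shows that $\ell_u$ is $b$-Lipschitz. Hence
\[
\Theta=\sup_{0<\alpha\le1}\frac1\alpha\sum_up_U(u)\,\ell_u(\alpha).
\]
If $S$ is independent of $X$, then $\mathcal F=\{\mathbf 1\}$ and $\ell_u(\alpha)/\alpha$ is the R\'enyi divergence of order $1-\alpha$ of $q_u$ from $p$. In that case $\Theta=I(X;U)$.

Our code needs the following condition.
\begin{assumption}[A common output]
\label{ass}
There is an output $u_\circ$ with $\epsilon\triangleq\min_xp_{U|X}(u_\circ|x)>0$.
\end{assumption}

Any mechanism satisfies it once its output is erased with an arbitrarily small probability. For noisy targets, optimal mechanisms satisfy it without modification.

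\begin{proposition}
\label{prop:positive}
If $\mathbf P_{Y|X}$ has no zero entry, then for every finite $\beta$, every minimizer of~\eqref{P2} has $p_{U|X}(u|x)>0$ for all $x$ and all outputs $u$ that it uses.
\end{proposition}
See Appendix~\ref{app:positive} for the proof.

\section{Proposed Approach}
\label{sec:approach}
A standard simulation code draws about $e^{nR}$ codewords $\bu$. It truncates each posterior $q_{\bu}$ to the set on which $q_{\bu}\le e^{nR}p^n$. The truncated posteriors then average to nearly $p^n$, and a rarely used branch absorbs the error. Both steps can violate privacy, because truncation changes the law of $S^n$ and the covering error depends on both $\bx$ and the codebook.

We therefore make every modification by adding vectors from the spaces $\mathcal K_i$. For $R>\Theta$ and $\bu$ in a set $\mathcal T_n$ of high probability, Lemma~\ref{lem:trunc} below supplies a distribution
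\begin{equation}
Q_{\bu}=p^n+\sum_{i=1}^nV_{\bu,i},\qquad V_{\bu,i}\in\mathcal K_i,
\label{eq:Q}
\end{equation}
which takes the place of the truncated posterior. It is at most $(1+o(1))q_{\bu}$, and each term $V_{\bu,i}$ is separately small enough for soft covering. The covering error thus splits into $n$ small parts, with the $i$th part in $\mathcal K_i$. We assign that part to output sequences whose $i$th symbol is $u_\circ$. This assignment does not look at $x_i$, so it is invisible to $S^n$.

Algorithm~\ref{alg} gives the construction. For $\bu\notin\mathcal T_n$ we have $d_z(\bu)=0$, and the corresponding terms are omitted.

\begin{algorithm}
\caption{Exact private code with parameters $R>\Theta$ and $\eta\in(0,1)$}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw a codebook $z$ of $N=\lceil e^{n(R+\eta)}\rceil$ independent words from $\bar p=p_U^n(\cdot\,|\mathcal T_n)$. Let $\hat p_z$ be its empirical distribution.
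\STATE Call $z$ good if $\bigl|\sum_{\bu}(\hat p_z(\bu)-\bar p(\bu))V_{\bu,i}\bigr|\le n^{-2}p^n$ for every $i$. Let $Z$ be the codebook conditioned on being good.
\STATE Set $d_z=\hat p_z-\E\hat p_Z$, $\ \Delta_{z,i}=\sum_{\bu}d_z(\bu)V_{\bu,i}$, and
\[
\Xi_z(\bu,\bx)=\sum_{i=1}^n\Delta_{z,i}(\bx)\,1\{u_i=u_\circ\}\prod_{j\ne i}p_{U|X}(u_j|x_j).
\]
\STATE Set $J_z(\bu,\bx)=J(\bu,\bx)+(1-\eta)\bigl[d_z(\bu)Q_{\bu}(\bx)-\Xi_z(\bu,\bx)\bigr]$.
\STATE Given $X^n=\bx$ and $Z=z$, draw $U^n$ from $J_z(\cdot,\bx)/p^n(\bx)$ and send it with a Huffman code for $\pi_z$.
\end{algorithmic}
\end{algorithm}

\section{Rate Analysis}
\label{sec:rate}
We begin with the converse. It holds at every blocklength and does not use Assumption~\ref{ass}.

\begin{proposition}[Converse]
\label{prop:converse}
For every perfectly private mechanism and every $n$, we have $H_n\ge n\Theta$.
\end{proposition}
Appendix~\ref{app:converse} derives this by testing~\eqref{eq:array} against products of the minimizers in~\eqref{eq:ell}.

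Achievability uses the dual solutions of the same linear programs. These are signed private vectors, and the next lemma joins them into a path.

\begin{lemma}[A path of signed private vectors]
\label{lem:path}
Let $m\ge2b$ be a positive integer. Let $\lambda_u(\alpha)$ be $4b^2\alpha/m$ plus the piecewise linear interpolation of $\ell_u$ at the points $k/m$, $0\le k\le m$. There is a continuous piecewise linear path $\alpha\mapsto\nu_{u,\alpha}\in p+\mathcal K$ with $\nu_{u,0}=q_u$ and
\begin{equation}
|\nu_{u,\alpha}|\le q_u\,e^{\lambda_u(\alpha)-\alpha\imath_u},\qquad0\le\alpha\le1.
\label{eq:path}
\end{equation}
Moreover, $\Theta^{(m)}\triangleq\max_{1\le k\le m}\frac mk\sum_up_U(u)\ell_u(k/m)$ satisfies $\Theta^{(m)}\le\Theta\le\Theta^{(m)}+4b^2/m$.
\end{lemma}
This is proved in Appendix~\ref{app:path}. The last assertion means that $m|\mathcal U|$ linear programs determine $\Theta$ to within $4b^2/m$.

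The main step converts these signed vectors into a probability distribution on blocks.

\begin{lemma}[Private truncation]
\label{lem:trunc}
Let $R>\Theta$. There are a constant $C$ and sets $\mathcal T_n\subseteq\mathcal U^n$ with $p_U^n(\mathcal T_n)\to1$ such that the following holds for all large $n$. For every $\bu\in\mathcal T_n$ there is a vector $Q_{\bu}$ of the form~\eqref{eq:Q} with
\begin{equation}
0\le Q_{\bu}\le(1+Cn^{-1/2})\,q_{\bu},
\label{eq:dominated}
\end{equation}
and, for every $i$,
\begin{equation}
|V_{\bu,i}|\le Cn\,e^{nR}p^n,\qquad\sum_{\bu\in\mathcal T_n}p_U^n(\bu)\,|V_{\bu,i}|\le Cn\,p^n.
\label{eq:V}
\end{equation}
\end{lemma}
Appendix~\ref{app:trunc} gives the construction. With this lemma, Algorithm~\ref{alg} meets the converse.

\begin{theorem}[Exact private rate]
\label{thm:main}
For every finite source and every perfectly private mechanism satisfying Assumption~\ref{ass},
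\[
\Rex=\Theta .
\]
\end{theorem}
The code is verified in Appendix~\ref{app:main}.

We next compare $\Theta$ with the mutual information. Perfect privacy gives
\[
I(X;U)=I(X;U|S)=\sum_{u,s}p_U(u)p_S(s)\,D(p_{X|U=u,S=s}\,\|\,p_{X|S=s}).
\]
Replacing the average over $s$ by a maximum, define
\[
\Theta_S\triangleq\sum_up_U(u)\max_sD(p_{X|U=u,S=s}\,\|\,p_{X|S=s}).
\]

\begin{corollary}[Worst value of the sensitive variable]
\label{cor:worst}
We always have $I(X;U)\le\Theta_S\le\Theta$. If $S$ is a function of $X$, then $\Theta=\Theta_S$.
\end{corollary}
When $S$ is not a function of $X$, even the worst value of $S$ can underestimate the rate, as Section~\ref{sec:signed} shows.

\begin{corollary}[When private delivery is free]
\label{cor:dichotomy}
Fix $p_{SX}$ and an output alphabet with at least two symbols. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] There is a function $v(X)$, independent of $S$, such that every perfectly private mechanism depends on $X$ only through $v(X)$. Then $\Theta=I(X;U)$ for all these mechanisms.
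\item[(ii)] We have $\Rex\ge\Theta>I(X;U)$ for almost every mechanism, with respect to Lebesgue measure on the polytope of perfectly private mechanisms.
\end{enumerate}
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}.

Finally, consider the regime in which the rate constraint is inactive. The linear program of~\cite{rassouli,sreekumar} writes $p$ as a mixture of vertices of the polytope of private distributions. Each of its basic solutions has the two independence properties in the next statement.

\begin{proposition}[Basic solutions are incompressible]
\label{prop:basic}
Suppose that the posteriors $q_u$ are linearly independent. Suppose also that, for each $u$, the columns of $\W$ indexed by the support of $q_u$ are linearly independent. Then $H_n=nH(U)$ for every $n$.
\end{proposition}
Appendix~\ref{app:basic} contains the proof. Section~\ref{sec:jump} gives such a mechanism with $\Theta<H(U)$.

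\section{Inexact Simulation and Inexact Privacy}
\label{sec:inexact}
The excess $\Theta-I(X;U)$ arises only when both the law of the representation and its privacy must be exact.

\begin{proposition}
\label{prop:inexact}
The following hold for every perfectly private mechanism.
\begin{enumerate}
\item[(i)] There are pairs $(Z,U^n)$ meeting all requirements of an exact private code except privacy, with $H(U^n|Z)\le nI(X;U)+O(\log n)$ and $I(S^n;Z,U^n)=O(\log n)$.
\item[(ii)] For every $R>I(X;U)$ and all large $n$, there are shared randomness $Z$, a message $M$ with at most $e^{nR}$ values, and an output $\hat U^n$ determined by $(M,Z)$, such that $(M,Z)$ is exactly independent of $S^n$. The total variation distance between the law of $(\hat U^n,X^n)$ and $J$ tends to zero.
\item[(iii)] For every $R>I(X;U)$, a stochastic encoder without shared randomness can produce a message $M$ with at most $e^{nR}$ values such that $I(M;S^n)=0$ and $I(M;Y^n)\ge nI(U;Y)-o(n)$.
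\end{enumerate}
\end{proposition}
Part (i) follows directly from the SFRL, and parts (ii) and (iii) use a stopped likelihood ratio; see Appendix~\ref{app:inexact}. By (iii), the value of~\eqref{P1} remains achievable with zero leakage at any rate above its budget. What costs $\Theta$ is the exact reproduction of the mechanism that attains this value.

\section{Numerical Examples}
\label{sec:examples}
\subsection{The test distribution of~\cite{zhong}}
In this example $X$ is uniform on $\{1,2,3,4\}$, and $S$ is uniform on whichever of the blocks $\{1,2\}$ and $\{3,4\}$ contains $X$. Replacing $S$ by the block index does not change $\mathcal K$ or $\mathcal F$, so $\Theta=\Theta_S$. Private posteriors have the form $q_u=\frac14(1+a_u,1-a_u,1+c_u,1-c_u)$. Let $d(t)$ be the divergence of $(\frac{1+t}2,\frac{1-t}2)$ from the uniform distribution. Then
\[
I(X;U)=\tfrac12\E[d(a_U)+d(c_U)],\qquad\Theta=\E\max\{d(a_U),d(c_U)\}.
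\]

The binary target of~\cite{zhong} has $p_{Y|X}(0|\cdot)=(0.4,0.2,0.3,0.1)$, so the utility depends on $q_u$ only through $a_u+c_u$. Replacing both numbers by their mean preserves feasibility and utility. Strict convexity of $d$ thus forces $a_u=c_u$ at every minimizer of~\eqref{P2}, and there is no gap.

Now change the last entry from $0.1$ to $0.3$. The utility then depends only on $a_u$, so every minimizer has $c_u=0$. By Proposition~\ref{prop:positive} and Theorem~\ref{thm:main}, for every $\beta$ the optimal representation has
\[
\Rex=2\,I(X;U).
\]

\subsection{An unbounded gap}
Let $X=(S,A)$, where $S$ is Bernoulli with mean $t\in(0,1)$ and $A$ is independent and uniform on $k$ symbols. Release $U=A$ if $S=1$, and a fresh uniform symbol otherwise. Then $I(X;U)=t\log k$, whereas $\Theta_S=\log k=H(U)$. Hence $H_n=n\log k$. No function of $I(X;U)$ bounds the cost of exact private delivery, either in one shot or per letter.

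\subsection{Signed functions are necessary}
\label{sec:signed}
Let $S\in\{-1,1\}$ and $U\in\{0,1\}$, and consider the following source and mechanism:
\[
\begin{array}{c|ccccc}
x&1&2&3&4&5\\\hline
p(x)&0.2475&0.2475&0.495&0.005&0.005\\
\E[S|X=x]&0.1&0.1&-0.1&1&-1\\
p_{U|X}(0|x)&1&0&1/2&1/2&1/2
\end{array}
\]
The mechanism is perfectly private. The elements of $\mathcal F$ are $f(x)=1+t\,\E[S|X=x]$ with $t\in\mathbb R$. For either output, the sum in~\eqref{eq:ell} is
\[
0.495\bigl(2^{-\alpha}|1+t/10|+|1-t/10|\bigr)+0.01\max\{1,|t|\}.
\]
This piecewise linear function is minimized at $t=1$ or $t=10$. The choice $t=1$ gives a nonnegative $f$ and yields $\Theta_S$. The choice $t=10$ gives $f=(2,2,0,11,-9)$ and the value $-\alpha^{-1}\log_2(0.99\cdot2^{-\alpha}+0.1)$, which increases on $(0,1]$. In bits,
\[
I(X;U)=0.495,\qquad\Theta_S=0.5445,\qquad\Theta=-\log_20.595\approx0.749,\qquad H(U)=1.
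\]
Erasing the output independently with probability $\varepsilon$ adds the posterior $p$, which contributes zero to $I(X;U)$, $\Theta_S$ and $\Theta$. These three numbers are therefore multiplied by $1-\varepsilon$. Assumption~\ref{ass} now holds, so the exact rate is about $0.749(1-\varepsilon)$ bits.

\subsection{A jump at a basic solution}
\label{sec:jump}
Let $X\in\{1,2,3,4\}$ and $S=1\{X\ge3\}$. Let $U$ be uniform on three symbols whose posteriors are uniform on $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$. Proposition~\ref{prop:basic} gives $\Rex=\log3$, while Corollary~\ref{cor:worst} gives $\Theta=\log3-\frac13\log2$. Thus Theorem~\ref{thm:main} fails without Assumption~\ref{ass}. Erasing the output with any probability $\varepsilon>0$ lowers the exact rate to $(1-\varepsilon)\Theta$, so $\Rex$ is discontinuous in the mechanism.

\section{Conclusion}
\label{sec:conclusion}
We determined the rate needed to deliver a perfectly private representation exactly while keeping the receiver's whole view private. For mechanisms with a common output, it is the single-letter quantity~\eqref{eq:intro}. For other mechanisms we proved only $\Theta\le\Rex\le H(U)$, with equality on the right for basic solutions, and their rate remains open in general. Our code uses an exponentially large shared codebook. It would be useful to find efficient codes, and to determine the tradeoff between communication and shared randomness.

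\appendices
\section{Proof of Proposition~\ref{prop:positive}}
\label{app:positive}
Suppose that $q_u(x)=0$ for some $x$ and some used output $u$. Keep $p_U$ and replace every posterior $q_{u'}$ by $(1-t)q_{u'}+tp$. This defines another perfectly private mechanism. As $t\downarrow0$, the zero entries change $I(X;U)$ by $c\,t\log t+O(t)$ with $c>0$, and the other entries contribute $O(t)$. The posteriors of $Y$ are bounded away from zero, so $I(U;Y)$ changes by $O(t)$. The objective of~\eqref{P2} therefore decreases for small $t$, a contradiction.\hfill$\square$

\section{Proof of Proposition~\ref{prop:converse}}
\label{app:converse}
Fix a code and $\alpha\in(0,1)$. Let $f_u$ attain the minimum in~\eqref{eq:ell}, and put $f_{\bu}=f_{u_1}\otimes\dots\otimes f_{u_n}$. This vector lies in the image of $(\W^{\otimes n})^\top$ and has $\langle f_{\bu},p^n\rangle=1$. Since $J_z(\bu,\cdot)$ is private and is at most $p^n$,
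\[
\pi_z(\bu)=\langle f_{\bu},J_z(\bu,\cdot)\rangle\le\sum_{\bx}|f_{\bu}(\bx)|\,p^n(\bx)^\alpha J_z(\bu,\bx)^{1-\alpha}.
\]
H\"older's inequality and $\E J_Z=J$ give
\[
\E\bigl[\pi_Z(\bu)^\alpha J_Z(\bu,\bx)^{1-\alpha}\bigr]\le p_U^n(\bu)^\alpha J(\bu,\bx)^{1-\alpha}=p_U^n(\bu)\,q_{\bu}(\bx)^{1-\alpha}.
\]
Multiply the first display by $\pi_z(\bu)^\alpha$ and average over $z$. We obtain
\[
\E\bigl[\pi_Z(\bu)^\alpha\mid U^n=\bu\bigr]=\frac{\E[\pi_Z(\bu)^{1+\alpha}]}{p_U^n(\bu)}
\le\sum_{\bx}|f_{\bu}(\bx)|\,p^n(\bx)^\alpha q_{\bu}(\bx)^{1-\alpha}=e^{-\sum_i\ell_{u_i}(\alpha)}.
\]
By Jensen's inequality, $\E[-\log\pi_Z(\bu)\mid U^n=\bu]\ge\alpha^{-1}\sum_i\ell_{u_i}(\alpha)$. Averaging over $\bu$ gives $H(U^n|Z)\ge n\alpha^{-1}\sum_up_U(u)\ell_u(\alpha)$. Take the supremum over $\alpha$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:path}}
\label{app:path}
By~\eqref{eq:ell} and homogeneity, every $f\in\operatorname{Im}\W^\top$ satisfies
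\[
|\langle f,p\rangle|\le\sum_x|f(x)|\,q_u(x)\,e^{\ell_u(\alpha)-\alpha\imath_u(x)}.
\]
The Hahn--Banach theorem extends $f\mapsto\langle f,p\rangle$ to a functional $\langle\cdot,\nu\rangle$ on $\mathbb R^{\mathcal X}$ obeying the same bound. Then $\nu-p\in\mathcal K$ and $|\nu|\le q_ue^{\ell_u(\alpha)-\alpha\imath_u}$. Choose such a vector at each point $k/m$, taking $q_u$ at zero, and interpolate linearly.

Fix $x$ and let $A_k=\ell_u(k/m)-(k/m)\imath_u(x)$. The difference $s=A_{k+1}-A_k$ satisfies $|s|\le2b/m\le1$, so $e^s-1\le s+s^2$. For $\alpha=(k+t)/m$ with $0\le t\le1$,
\[
(1-t)e^{A_k}+te^{A_{k+1}}=e^{A_k}\bigl(1+t(e^s-1)\bigr)\le e^{A_k+ts+ts^2}.
\]
Since $t\le m\alpha$, we have $ts^2\le4b^2\alpha/m$. This proves~\eqref{eq:path}.

Continuity of $\ell_u$ gives $\Theta^{(m)}\le\Theta$. Checking at the grid points, we also find
\begin{equation}
\sum_up_U(u)\lambda_u(\alpha)\le\alpha\bigl(\Theta^{(m)}+4b^2/m\bigr),\qquad0\le\alpha\le1.
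\label{eq:lambda}
\end{equation}
Finally, $\langle f,\nu_{u,\alpha}\rangle=1$ for every $f\in\mathcal F$, so~\eqref{eq:path} implies $\ell_u\le\lambda_u$. Together with~\eqref{eq:lambda}, this gives $\Theta\le\Theta^{(m)}+4b^2/m$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:trunc}}
\label{app:trunc}
Write $R=\Theta+4\delta$ and $R_0=\Theta+\delta$. Apply Lemma~\ref{lem:path} with $m$ so large that $4b^2/m<\delta$. Define
\[
\mathcal T_n=\Bigl\{\bu:\ \sum_i\lambda_{u_i}(\alpha)\le\alpha nR_0\ \text{ for all }\alpha\in[0,1]\Bigr\}.
\]
The condition need only be checked at the $m$ positive grid points. By~\eqref{eq:lambda} and the law of large numbers, $p_U^n(\mathcal T_n)\to1$.

Below, $n$ is large, and constants may depend on the source, the mechanism, $\delta$ and the chosen paths. They do not depend on $n$, $\bu$, $\bx$, $\alpha$ or coordinate indices. Fix $\bu\in\mathcal T_n$. Abbreviate $q=q_{\bu}$ and $\imath_i=\imath_{u_i}(x_i)$, and set
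\[
T=\sum_i\imath_i-nR_0,\qquad\chi(t)=\min\{1,e^{3\delta n-t}\},\qquad\mu=q\,\chi(T)=\min\{q,e^{nR}p^n\}.
\]
Let $\psi$ be the continuous function that equals $0$ on $(-\infty,\delta n]$, equals $1$ on $[2\delta n,\infty)$, and is linear in between. Note that $0\le(1-\psi(T))q\le\mu$.

\paragraph{A signed truncation}
Let a dot denote the right derivative in $\alpha$. For $0\le\alpha<1$, define
\[
\Gamma_{i,\alpha}(\bx)=\dot\nu_{u_i,\alpha}(x_i)\prod_{j\ne i}\nu_{u_j,\alpha}(x_j),\qquad\Gamma_i=\int_0^1\Gamma_{i,\alpha}\,d\alpha.
\]
Since $\dot\nu_{u,\alpha}\in\mathcal K$, these vectors lie in $\mathcal K_i$. With $\nu^*=\bigotimes_j\nu_{u_j,1}$, the product rule gives $\sum_i\Gamma_i=\nu^*-q$. The vectors $\dot\nu_{u,\alpha}$ are uniformly bounded and vanish outside the support of $q_u$. Hence~\eqref{eq:path} and the definition of $\mathcal T_n$ give
\begin{equation}
|\Gamma_{i,\alpha}|\le Cq\,e^{-\alpha T},\qquad|\nu^*|\le q\,e^{-T}.
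\label{eq:Gamma}
\end{equation}

We claim that, for any functions $a,a'$ of $\bx$ bounded in absolute value by $2b$,
\begin{equation}
\bigl|\bigl(\psi(T-a)-\psi(T-a')\bigr)\Gamma_i\bigr|\le Cn^{-2}\mu.
\label{eq:key}
\end{equation}
The first factor is at most $4b/(\delta n)$ in absolute value, and it vanishes unless $\delta n-2b\le T\le2\delta n+2b$. In that range $\mu=q$, and~\eqref{eq:Gamma} gives $|\Gamma_i|\le Cq\int_0^1e^{-\alpha T}d\alpha\le Cq/T=O(1/n)\,q$. This proves~\eqref{eq:key}.

Put $G_i=\psi(T-\imath_i)\Gamma_i$. The function $T-\imath_i$ does not depend on $x_i$, so $G_i\in\mathcal K_i$. Apply~\eqref{eq:key} with $(a,a')=(\imath_i,0)$ and sum over $i$. This gives
\[
q+\sum_iG_i=(1-\psi(T))q+\psi(T)\nu^*+O(1/n)\,\mu .
\]
For $T\ge\delta n$ we have $e^{-T}\le e^{-\delta n}\chi(T)$. Thus $|\psi(T)\nu^*|\le e^{-\delta n}\mu$, and
\begin{equation}
q+\sum_iG_i=(1-\psi(T))q+O(1/n)\,\mu .
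\label{eq:signed}
\end{equation}

\paragraph{Restoring positivity}
The vector~\eqref{eq:signed} may be slightly negative where $T>\delta n$. Let $r_u=\dot\lambda_u(0)$ and $a_i=\imath_i-r_{u_i}$. The definition of $\mathcal T_n$ gives $\sum_ir_{u_i}\le nR_0$, and hence $\sum_ia_i\ge T$. The inequality $\nu_{u,\alpha}\le q_ue^{\lambda_u(\alpha)-\alpha\imath_u}$ is an equality at $\alpha=0$. Differentiating there yields $\dot\nu_{u,0}\le q_u(r_u-\imath_u)$, so $-\Gamma_{i,0}\ge a_iq$.

Define $F_i=-\chi(T-a_i)\Gamma_{i,0}$. Again $T-a_i$ does not depend on $x_i$, so $F_i\in\mathcal K_i$. Since $\log\chi$ is $1$-Lipschitz and $a_i$ is bounded, $|F_i|\le C\mu$. Since $\chi$ is nonincreasing, $a\chi(T-a)\ge a\chi(T)$ for $a$ of either sign. Therefore
\begin{equation}
\sum_iF_i\ge q\sum_ia_i\,\chi(T-a_i)\ge\mu\sum_ia_i\ge T\mu.
\label{eq:barrier}
\end{equation}

Now set
\[
B_i=G_i+n^{-3/2}F_i\in\mathcal K_i,\qquad Q=q+\sum_iB_i .
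\]
The vector $Q$ has mass one. By~\eqref{eq:signed} and $|F_i|\le C\mu$,
\begin{equation}
Q=(1-\psi(T))q+O(n^{-1/2})\,\mu\le(1+Cn^{-1/2})\,\mu.
\label{eq:Qbound}
\end{equation}
Where $T\le\delta n$, the same expansion gives $Q\ge(1-Cn^{-1/2})q\ge0$. Where $T>\delta n$, equations~\eqref{eq:signed} and~\eqref{eq:barrier} give $Q\ge(\delta n^{-1/2}-C/n)\mu\ge0$. Thus $Q_{\bu}=Q$ satisfies~\eqref{eq:dominated}.

\paragraph{Decomposition by coordinates}
Let $\mathbf A=p\mathbf 1^\top$, and let $\mathbf P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$. Write
\[
\mathbf I-\mathbf A=\boldsymbol\Pi+\mathbf L,\qquad\boldsymbol\Pi=\mathbf P_{\mathcal K}(\mathbf I-\mathbf A),\qquad\mathbf L=(\mathbf I-\mathbf P_{\mathcal K})(\mathbf I-\mathbf A).
\]
Then $\boldsymbol\Pi$ maps into $\mathcal K$, $\mathbf A$ annihilates $\mathcal K$, and $\mathbf L$ annihilates both $p$ and $\mathcal K$. A subscript $k$ will mean that a matrix acts on coordinate $k$. Put $\mathbf A_{>k}=\prod_{j>k}\mathbf A_j$ and $\mathbf A_{\ge k}=\mathbf A_k\mathbf A_{>k}$. Since $\mathbf A_{\ge1}Q=p^n$, telescoping gives
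\[
Q-p^n=\sum_{k=1}^n\mathbf A_{>k}(\boldsymbol\Pi_k+\mathbf L_k)Q .
\]
We have $\mathbf L_kq=0$ and $\mathbf L_kB_k=0$. For $i>k$ we have $\mathbf A_{>k}\mathbf L_kB_i=0$, because $\mathbf A_iB_i=0$. Consequently $Q-p^n=\sum_iV_{\bu,i}$, where
\[
V_{\bu,i}=\mathbf A_{>i}\boldsymbol\Pi_iQ+\sum_{k>i}\mathbf A_{>k}\mathbf L_kB_i .
\]
Each term lies in $\mathcal K_i$ by Remark~\ref{rem:null}.

It remains to bound these terms. All entries of $\mathbf A$ are positive, so $|\boldsymbol\Pi_kv|$ and $|\mathbf L_kv|$ are at most $C\mathbf A_k|v|$ for every vector $v$. With~\eqref{eq:Qbound}, this gives $|\boldsymbol\Pi_iQ|\le C\mathbf A_i\mu$. Likewise $|\mathbf L_kF_i|\le C\mathbf A_k\mu$.

For $k\ne i$, the function $\psi(T-\imath_i-\imath_k)$ does not depend on $x_k$, and the $k$th factor of $\Gamma_{i,\alpha}$ lies in $p+\mathcal K$. Hence $\mathbf L_k$ annihilates $\psi(T-\imath_i-\imath_k)\Gamma_i$. By~\eqref{eq:key},
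\[
|\mathbf L_kG_i|=\Bigl|\mathbf L_k\Bigl[\bigl(\psi(T-\imath_i)-\psi(T-\imath_i-\imath_k)\bigr)\Gamma_i\Bigr]\Bigr|\le C\mathbf A_k\mu .
\]
We conclude that $|V_{\bu,i}|\le C\sum_{k=1}^n\mathbf A_{\ge k}\,\mu$. The bound $\mu\le e^{nR}p^n$ now gives the first inequality in~\eqref{eq:V}. The bound $\mu\le q_{\bu}$ and the identity $\sum_{\bu}p_U^n(\bu)q_{\bu}=p^n$ give the second.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Proposition~\ref{prop:converse} gives $\Rex\ge\Theta$. For the reverse inequality, fix $R>\Theta$ and $\eta\in(0,1)$, and run Algorithm~\ref{alg} with $n$ large.

\paragraph{Most codebooks are good}
Fix $i$ and $\bx$, and draw $\bu$ from $\bar p$. By~\eqref{eq:V}, the variable $V_{\bu,i}(\bx)/p^n(\bx)$ is at most $Cne^{nR}$ in absolute value, and its mean absolute value is at most $2Cn$. Its second moment is therefore at most $2C^2n^2e^{nR}$. By~\eqref{eq:bernstein} with $t=n^{-2}$ and a union bound, the codebook fails to be good with probability at most
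\[
2n|\mathcal X|^n\exp(-c\,n^{-6}e^{n\eta})\longrightarrow0,
\]
where $c>0$ is a constant. Conditioning on the good event thus gives
\begin{equation}
\E\hat p_Z\le(1+o(1))\,p_U^n,\qquad|\Delta_{z,i}|\le2n^{-2}p^n\quad\text{for every good }z.
\label{eq:good}
\end{equation}
The second bound follows by comparing both $\hat p_z$ and $\E\hat p_Z$ with $\bar p$.

\paragraph{The linear constraints}
Since $\sum_{\bu}d_z(\bu)=0$, equation~\eqref{eq:Q} gives
\[
\sum_{\bu}d_z(\bu)Q_{\bu}=\sum_i\Delta_{z,i}=\sum_{\bu}\Xi_z(\bu,\cdot).
\]
Hence $\sum_{\bu}J_z(\bu,\cdot)=p^n$.

For fixed $\bu$, the $i$th term of $\Xi_z(\bu,\cdot)$ is $\Delta_{z,i}\in\mathcal K_i$ times a function that does not depend on $x_i$. It therefore lies in $\mathcal K_i$. The vectors $q_{\bu}$ and $Q_{\bu}$ are private, so $J_z(\bu,\cdot)$ is private.

Finally, $J_z-J$ is linear in $d_z$, and $\E d_Z=0$. Hence $\E J_Z=J$, and all three conditions in~\eqref{eq:array} hold exactly.

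\paragraph{Nonnegativity and cost}
Assumption~\ref{ass} gives $1\{u_i=u_\circ\}\le p_{U|X}(u_i|x_i)/\epsilon$. With~\eqref{eq:good}, this yields $|\Xi_z|\le2J/(\epsilon n)$. By~\eqref{eq:dominated} and~\eqref{eq:good}, we also have $\E\hat p_Z(\bu)\,Q_{\bu}(\bx)\le(1+o(1))J(\bu,\bx)$ uniformly. For large $n$ it follows that
\[
J_z(\bu,\bx)\ge(1-\eta)\hat p_z(\bu)Q_{\bu}(\bx)+(\eta-o(1))J(\bu,\bx)\ge(1-\eta)\hat p_z(\bu)Q_{\bu}(\bx)\ge0 .
\]
Thus $J_Z$ is an exact private code. Summing over $\bx$ gives $\pi_z\ge(1-\eta)\hat p_z$, so $\pi_z$ puts mass at least $1-\eta$ on at most $N$ words. Therefore
\[
H(\pi_z)\le\log2+\log N+\eta n\log|\mathcal U|,
\]
and $\Rex\le R+\eta+\eta\log|\mathcal U|$. Let $R\downarrow\Theta$ and $\eta\downarrow0$.\hfill$\square$

\section{Proofs of Corollaries~\ref{cor:worst} and~\ref{cor:dichotomy}}
\label{app:cor}
\paragraph{Corollary~\ref{cor:worst}}
The function $f_s(x)=p_{S|X}(s|x)/p_S(s)$ belongs to $\mathcal F$. It satisfies $f_sp=p_{X|S=s}$ and, by privacy, $f_sq_u=p_{X|U=u,S=s}$. Writing $\E_{u,s}$ for expectation under the latter distribution, we obtain
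\[
D(p_{X|U=u,S=s}\|p_{X|S=s})=\E_{u,s}[\imath_u],\qquad\ell_u(\alpha)\ge-\log\E_{u,s}[e^{-\alpha\imath_u}].
\]
Choose the best $s$ for each $u$, divide by $\alpha$, and let $\alpha\downarrow0$. This gives $\Theta\ge\Theta_S$. The inequality $\Theta_S\ge I(X;U)$ compares a maximum with an average.

If $S=\sigma(X)$, then every $f\in\mathcal F$ equals $h\circ\sigma$ for some $h$ with $\E h(S)=1$. The sum in~\eqref{eq:ell} is then
\[
\sum_sp_S(s)|h(s)|\,\E_{u,s}[e^{-\alpha\imath_u}]\ge\min_s\E_{u,s}[e^{-\alpha\imath_u}]\ge e^{-\alpha\max_s\E_{u,s}[\imath_u]},
\]
by Jensen's inequality. Hence $\Theta\le\Theta_S$.

\paragraph{Corollary~\ref{cor:dichotomy}}
Let $\mathcal G$ be the linear space of functions $g$ on $\mathcal X$ for which $\E[g(X)|S]$ is constant. A mechanism is perfectly private exactly when every $g_u=p_{U|X}(u|\cdot)$ lies in $\mathcal G$. In that case
\[
\E_{u,s}[\imath_u]=\frac{\E[g_u(X)\log g_u(X)\mid S=s]}{p_U(u)}-\log p_U(u).
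\]
So $\Theta_S=I(X;U)$ if and only if $g_u\log g_u\in\mathcal G$ for every $u$. These are real-analytic equations on the relative interior of the polytope, which consists of the strictly positive private mechanisms. Their solution set either has measure zero or is the whole relative interior. In the first case, (ii) holds.

In the second case, take any $g\in\mathcal G$. For small $t$, consider the mechanism with two rows $(1\pm tg)/|\mathcal U|$ and all other rows equal to $1/|\mathcal U|$. The equations give $(1+tg)\log(1+tg)\in\mathcal G$. Differentiating twice at $t=0$ gives $g^2\in\mathcal G$. By polarization, $\mathcal G$ is an algebra containing the constants, so it consists of all functions of some $v(x)$. Then $v(X)$ is independent of $S$, and every private mechanism depends on $X$ only through $v(X)$.

Whenever the last property holds, independence gives, for $f\in\mathcal F$ and $0<\alpha<1$,
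\[
\sum_x|f|\,p\,(q_u/p)^{1-\alpha}\ge\sum_xf\,p\,(q_u/p)^{1-\alpha}=\sum_xp\,(q_u/p)^{1-\alpha}\ge e^{-\alpha D(q_u\|p)} .
\]
Hence $\Theta=I(X;U)$. This proves (i) and shows that (i) and (ii) exclude each other.\hfill$\square$

\section{Proof of Proposition~\ref{prop:basic}}
\label{app:basic}
Take any code. Since $J_Z\ge0$ and $\E J_Z=J$, the vector $J_Z(\bu,\cdot)$ is almost surely supported in the support of $q_{\bu}$. On vectors with that support, $\W^{\otimes n}$ is a tensor product of injective maps and is therefore injective. Privacy forces $J_Z(\bu,\cdot)=\pi_Z(\bu)q_{\bu}$. Summing over $\bu$ gives
\[
\sum_{\bu}\pi_Z(\bu)q_{\bu}=p^n=\sum_{\bu}p_U^n(\bu)q_{\bu}.
\]
The vectors $q_{\bu}$ are linearly independent, so $\pi_Z=p_U^n$ almost surely. Thus $H(U^n|Z)=nH(U)$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:inexact}}
\label{app:inexact}
\paragraph{Part (i)}
Apply~\eqref{eq:sfrl} to $(X^n,U^n)$, and generate $(S^n,Y^n)$ from $X^n$. Then
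\[
H(U^n|Z)=I(X^n;Z,U^n)=nI(X;U)+I(X^n;Z|U^n),
\]
and $I(S^n;Z,U^n)=I(S^n;Z|U^n)\le I(X^n;Z|U^n)=O(\log n)$.

\paragraph{Part (ii)}
Choose $R'$ with $I(X;U)<R'<R$. Let $\Lambda_k=\prod_{i\le k}q_{u_i}(x_i)/p(x_i)$, with $\Lambda_0=1$. Let $\tau$ be the first $k\le n$ with $\Lambda_k>e^{nR'}$, and set $\tau=n$ if there is none. Define $\tilde Q_{\bu}(\bx)=p^n(\bx)\Lambda_\tau$. Then $0\le\tilde Q_{\bu}\le e^{nR'+b}p^n$, and
\[
\tilde Q_{\bu}(\bx)-p^n(\bx)=\sum_{i=1}^np^n(\bx)\,1\{\tau\ge i\}\,\Lambda_{i-1}\Bigl(\frac{q_{u_i}(x_i)}{p(x_i)}-1\Bigr).
\]
The factor $1\{\tau\ge i\}\Lambda_{i-1}$ depends only on earlier coordinates. Hence the $i$th term lies in $\mathcal K_i$, and it has mean zero when $\bu\sim p_U^n$. So each $\tilde Q_{\bu}$ is a private distribution, and their average is $p^n$.

The distribution $\tilde J(\bu,\bx)=p_U^n(\bu)\tilde Q_{\bu}(\bx)$ agrees with $J$ on $\{\tau=n\}$. By the strong law of large numbers, this set has $J$-probability tending to one. Thus $\tilde J$ and $J$ are $o(1)$ apart in total variation.

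Let $Z$ consist of $N=\lfloor e^{nR}\rfloor-1$ independent words $\bu(j)\sim p_U^n$. By~\eqref{eq:bernstein} and a union bound over $\bx$, with probability tending to one,
\[
\frac1N\sum_j\tilde Q_{\bu(j)}\le(1+1/n)\,p^n .
\]
On this event, send $M=j$ with probability $\tilde Q_{\bu(j)}(\bx)/[(1+1/n)Np^n(\bx)]$ given $X^n=\bx$, and send $M=0$ with the remaining probability. Off this event, always send $M=0$. Given $Z$, each event $\{M=j\}$ with $j\ge1$ is independent of $S^n$, and therefore so is $\{M=0\}$. Hence $(M,Z)$ is independent of $S^n$.

The receiver outputs $\bu(M)$, or a fixed word if $M=0$. The law of $(\hat U^n,X^n)$ restricted to $\{M\ne0\}$ is dominated by $\tilde J$ and has mass $1-o(1)$. This proves (ii).

\paragraph{Part (iii)}
By (ii) and the continuity of entropy in total variation,
\[
I(M;Y^n|Z)=I(M,Z;Y^n)\ge I(\hat U^n;Y^n)=nI(U;Y)-o(n).
\]
Fix a value of $Z$ that attains at least this average. The message is independent of $S^n$ for every value of $Z$.\hfill$\square$

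\end{document}
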